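\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem*{construction}{Construction}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Sn}{\mathbb{S}^n}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\A}{\mathcal{A}}
\DeclareMathOperator{\cm}{cm}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\intt}{int}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\spann}{span}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diag}{diag}

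\title{The number of directions that guarantees descent\\ of a function at a point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The cosine measure of a function $f$ at a point $x\in\R^n$ is a threshold for descent. Hare, Jarry-Bolduc and Planiden proved that if the cosine measure of a set exceeds it, then every rotation of the set contains a descent direction. For a fixed positive threshold, such a set needs exponentially many vectors in $n$. In this paper, we obtain the same conclusion from a weaker hypothesis, which involves only the $k$-dimensional projections of the set. Here $k$ is the rank of $f$ at $x$; at a non-stationary point of a finite-max function, it is at most the number of active pieces. The new hypothesis cannot be weakened, and for fixed $k$ and a fixed threshold it is met by $O(n)$ vectors. We then determine the smallest size of a set all of whose rotations contain a descent direction. For every function with a sublinear directional derivative, at every non-stationary point of rank $k\ge2$, this size is $n/\mu$ up to a factor polynomial in $k$, where $\mu$ is the proportion of descent directions. These results also give the exact order of the minimal dispersion on the sphere with respect to intersections of two hemispheres.
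\end{abstract}

\noindent\textbf{Keywords} Cosine measure $\cdot$ Descent directions $\cdot$ Poll sets $\cdot$ Finite-max function $\cdot$ Spherical dispersion

\section{Introduction}\label{sec:intro}

A \emph{direct search method} tries to improve its current point by evaluating the objective function along a finite list of directions, the \emph{poll set}. At a differentiable point with nonzero gradient, any \emph{positive spanning set} of $\R^n$ is an adequate poll set, so $n+1$ directions suffice. The quality of such a set is graded by its \emph{cosine measure} \cite{CSV,KLT}. For smooth problems, the best balance between cosine measure and cardinality is studied in \cite{DVZ}.

At a nonsmooth point, a positive spanning set may miss every descent direction. The usual remedy is to make the directions dense in the unit sphere \cite{AD}, and quantitative versions of this remedy are expensive. For instance, the polling budget obtained from spherical caps in \cite{PRS} is of order $\varepsilon^{1-n}$ for a tolerance $\varepsilon$. For general Lipschitz functions, deterministic methods cannot avoid an exponential cost \cite{DY,Kor}.

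Hare, Jarry-Bolduc and Planiden \cite{HJP} recently defined the \emph{cosine measure $\cm(f;x)$ of a function $f$ at a point $x$}. Their main descent theorem states that if a closed set $S$ satisfies $\cm(S)>\cm(f;x)$, then every orthogonal image of $S$ contains a descent direction of $f$ at $x$. We call a set with the latter property \emph{rotation-proof}. They show by a planar example that their condition is not necessary. When $\cm(f;x)=\cos\theta>0$, the condition forces $S$ to have at least $2(\sin\theta)^{1-n}$ vectors, even if $f$ is the maximum of two linear functions.

Our main goal is to strengthen this theorem and to find how many directions its conclusion really requires. We attach a \emph{rank} $k\le n$ to $f$ at $x$, and replace $\cm(S)$ by a \emph{cosine measure of order $k$}. The resulting criterion applies to every function, contains the theorem of \cite{HJP}, and is exact for the class of functions of given rank and cosine measure. For fixed $k$, the smallest sets satisfying it have $\Theta(n\,\theta^{1-k})$ vectors. We also answer the question for each individual function with a sublinear directional derivative. At a non-stationary point of rank $k\geq2$, the smallest size $N(f;x)$ of a rotation-proof set satisfies
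\begin{equation}\label{eq:intro}
\frac{1}{4k^2}\,\frac{n}{\mu}\ \le\ N(f;x)\ \le\ Ck^7\,\frac{n}{\mu},
\end{equation}
where $\mu$ is the proportion of descent directions and $C$ is an absolute constant.

The closest earlier bounds come from discrete geometry. The $\varepsilon$-net theorem \cite{BEHW,HW} shows that random directions give a rotation-proof set of size $O(n\ell\ln\ell\cdot\mu^{-1}\ln\mu^{-1})$ for a maximum of $\ell$ smooth functions. It loses the factor $\ln\mu^{-1}$ and gives no lower bound. When the descent directions form a spherical cap, the question is that of covering the sphere by equal caps. In that special case, the bounds in \cite{BW,JM} have better polynomial factors than \eqref{eq:intro}.

A second outcome concerns \emph{spherical dispersion}. Rote and Tichy \cite{RT} studied how many points are needed to meet every intersection of two hemispheres of measure $\varepsilon$, and obtained $O(n^3/\varepsilon)$. Prochno and Rudolf \cite{PR}, who allow intersections of two arbitrary caps, proved a lower bound of order $n+1/\varepsilon$ and an upper bound of order $(n/\varepsilon)\ln(1/\varepsilon)$; see also \cite{LSS}. The case $k=2$ of \eqref{eq:intro} shows that the answer for hemispheres is of order $n/\varepsilon$.

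The paper has five further sections. Section \ref{sec:prel} fixes notation and recalls the theorem of \cite{HJP}. Section \ref{sec:order} introduces the cosine measure of order $k$ and proves the new criterion. Section \ref{sec:count} proves the lower and upper bounds, which are combined in Theorem \ref{thm:main}. Section \ref{sec:max} treats the finite-max function, spherical dispersion and the $\ell_1$ norm. Section \ref{sec:conclusion} lists open questions.

\section{Preliminaries}\label{sec:prel}

Throughout, $n\ge2$. As in \cite{HJP}, the symbol $\Sn$ stands for the unit sphere of $\R^n$. We write $\B$ for the closed Euclidean unit ball, $\vol$ for Lebesgue measure and $\gamma$ for the standard Gaussian measure, in the dimension given by the context. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

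The compact set of $k\times n$ matrices with orthonormal rows is denoted by $\U_k$. If $U$ is uniformly distributed in $\U_k$ and $d\in\Sn$, then $Ud$ is almost surely nonzero and has a uniformly distributed direction. Hence
\begin{equation}\label{eq:haar}
\Pr(Ud\in K)=\gamma(K)\quad\text{for every Borel cone }K\subseteq\R^k.
\end{equation}
A cone is \emph{proper} if it is closed and convex, contains no line, and has non-empty interior.

\begin{definition}[Cosine measures \cite{HJP,KLT}]
The \emph{cosine measure} of a non-empty set $S\subseteq\Sn$ is
\[
\cm(S)=\min_{u\in\Sn}\sup_{d\in S}u^\top d,
\]
and $\cm(\emptyset)=-1$. Let $f:\dom f\subseteq\R^n\to\R$ and $x\in\dom f$. A vector $d\in\Sn$ is a \emph{descent direction} of $f$ at $x$ if $f(x+td)<f(x)$ for all sufficiently small $t>0$. The set of descent directions is denoted by $D$, and $D^c=\Sn\setminus D$. The \emph{cosine measure of $f$ at $x$} is $\cm(f;x)=\cm(D^c)$.
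\end{definition}

\begin{definition}[Rotation-proof set]
A set $S\subseteq\Sn$ is \emph{rotation-proof} for $f$ at $x$ if $RS\cap D\ne\emptyset$ for every orthogonal matrix $R\in\R^{n\times n}$. The least cardinality of such a set is denoted by $N(f;x)$. When $D$ is measurable, its normalized surface measure is denoted by $\mu(f;x)$.
\end{definition}

In words, a rotation-proof set succeeds however the function is oriented about $x$. The result that we improve reads as follows.

\begin{theorem}[{\cite[Section 3]{HJP}}]\label{thm:HJP}
If $S\subseteq\Sn$ is closed and $\cm(S)>\cm(f;x)$, then $S$ is rotation-proof for $f$ at $x$.
\end{theorem}

For $k\ge2$ and $\theta\in(0,\pi/2]$, let
\[
K_{k,\theta}=\{z\in\R^k: z_1\ge\|z\|\cos\theta\},\qquad \sigma_k(\theta)=\gamma(K_{k,\theta}).
\]
Thus $\sigma_k(\theta)$ is the normalized measure of a cap of angular radius $\theta$ in $\mathbb{S}^k$. It satisfies
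\begin{equation}\label{eq:cap}
(\theta/\pi)^{k-1}\le\sigma_k(\theta)\le\tfrac12(\sin\theta)^{k-1};
\end{equation}
see \cite[Lemma 2.1]{LSS} for $k\ge3$, and note that $\sigma_2(\theta)=\theta/\pi$. The upper estimate shows what the hypothesis of Theorem \ref{thm:HJP} costs.

\begin{proposition}\label{prop:cost}
If $\theta\in(0,\pi/2)$ and $\cm(S)>\cos\theta$, then $|S|\ge2(\sin\theta)^{1-n}$.
\end{proposition}
\begin{proof}
The caps of radius $\theta$ centred at the vectors of $S$ cover $\Sn$, so $|S|\,\sigma_n(\theta)\ge1$. Now use \eqref{eq:cap}.
\end{proof}

\begin{example}\label{ex:two}
Let $f(x)=\max\{x_1,x_2\}$ on $\R^n$. Then $\cm(f;0)=1/\sqrt2$, so Theorem \ref{thm:HJP} applies only to sets with at least $2^{(n+1)/2}$ vectors. However, only two coordinates of $d$ decide whether $d$ is a descent direction. We will see that $N(f;0)$ is of order $n$.
\end{example}

\section{Cosine measure of order $k$}\label{sec:order}

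In this section, we measure a set through its $k$-dimensional projections and derive a sharper form of Theorem \ref{thm:HJP}. We begin by specifying which values of $k$ are suitable for a given function.

\begin{definition}[Rank of $f$ at $x$]
Let $\Gamma=\{0\}\cup\{td:t>0,\ d\in\cl D^c\}$. The \emph{rank of $f$ at $x$}, denoted by $\rank(f;x)$, is the least dimension of a subspace $E\subseteq\R^n$ such that $\Gamma+E^\perp=\Gamma$.
\end{definition}

The rank is defined for every function, and it is at most $n$. If $E$ has the stated property, then so does every larger subspace.

The rank is easily computed for a wide class of functions. We say that $f$ is \emph{tangentially convex} at $x\in\intt\dom f$ if there is a non-empty compact convex set $\partial f(x)$ such that the one-sided directional derivative exists and satisfies
\[
f'(x;d)=\max_{g\in\partial f(x)}g^\top d\qquad\text{for all }d\in\R^n.
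\]
Finite convex functions, their compositions with smooth maps, and all Clarke regular locally Lipschitz functions have this property.

\begin{lemma}\label{lem:rank}
Let $f$ be tangentially convex at $x$, with $0\notin\partial f(x)$. Let $k=\dim\spann\partial f(x)$, and let the rows of $U_f\in\U_k$ be a basis of $\spann\partial f(x)$. Then there is a proper cone $K\subset\R^k$ such that
\begin{equation}\label{eq:sandwich}
\{d\in\Sn:U_fd\in\intt K\}\subseteq D\subseteq\{d\in\Sn:U_fd\in K\}.
\end{equation}
Moreover, $\mu(f;x)=\gamma(K)$ and $\rank(f;x)=k$.
\end{lemma}
\begin{proof}
Put $h(z)=\max_{g\in\partial f(x)}(U_fg)^\top z$ and $K=\{z:h(z)\le0\}$. Then $f'(x;d)=h(U_fd)$. The closed convex cone $K$ contains no line, since the vectors $U_fg$ span $\R^k$. Separating $0$ from $\partial f(x)$ shows that $h$ takes a negative value. If $h(z)=0$ with maximizer $g$, then $h(z+tU_fg)>0$ for all $t>0$. It follows that $\intt K=\{h<0\}\neq\emptyset$ and $\cl\{h>0\}=\{h\ge0\}$. So $K$ is proper and \eqref{eq:sandwich} holds. The boundary of $K$ has measure zero, which gives $\mu(f;x)=\gamma(K)$.

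We also obtain $\Gamma=\{d\in\R^n:U_fd\notin\intt K\}$, so $\Gamma+\ker U_f=\Gamma$. Conversely, suppose $\Gamma+E^\perp=\Gamma$. Then $\intt K$, and hence $K$, is invariant under translation by the subspace $U_fE^\perp$. As $K$ contains no line, $E^\perp\subseteq\ker U_f$. Thus the rank is $k$.
\end{proof}

For a convex function, this rank exceeds the dimension of the $\mathcal V$-space of \cite{LOS} by at most one. We now define the corresponding notion for sets.

\begin{definition}[Cosine measure of order $k$]
Let $S\subseteq\Sn$ be non-empty and let $2\le k\le n$. The \emph{cosine measure of order $k$} of $S$ is
\[
\cm_k(S)=\inf_{U\in\U_k}\ \cm\left(\left\{\frac{Ud}{\|Ud\|}:d\in S,\ Ud\ne0\right\}\right),
\]
where the cosine measure on the right is taken in $\R^k$.
\end{definition}

Note that $\cm_n(S)=\cm(S)$.

\begin{lemma}\label{lem:hit}
Let $\theta\in(0,\pi/2]$. Then $\cm_k(S)>\cos\theta$ if and only if $US\cap\intt K_{k,\theta}\ne\emptyset$ for every $U\in\U_k$. In particular, $\cm(S)>\cos\theta$ implies $\cm_k(S)>\cos\theta$.
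\end{lemma}
\begin{proof}
Let $h(z)=z_1/\|z\|$ for $z\ne0$, and $h(0)=-1$. Since $\U_k$ is invariant under left multiplication by orthogonal matrices,
\[
\cm_k(S)=\inf_{U\in\U_k}\sup_{d\in S}h(Ud).
\]
The function $h$ is lower semicontinuous, so the supremum is lower semicontinuous in $U$, and the infimum is attained. This proves the equivalence. If $\cm(S)>\cos\theta$ and $u^\top$ is the first row of $U$, then some $d\in S$ satisfies $u^\top d>\cos\theta\ge\|Ud\|\cos\theta$. That is, $Ud\in\intt K_{k,\theta}$.
\end{proof}

The next theorem is the new criterion. Part (ii) says that it contains Theorem \ref{thm:HJP}. Part (iii) says that no weaker condition on $S$ can work for all functions of the same rank and cosine measure.

\begin{theorem}\label{thm:criterion}
Let $2\le k\le n$ and let $S\subseteq\Sn$ be non-empty. Let $f:\dom f\subseteq\R^n\to\R$ and $x\in\dom f$ satisfy $\rank(f;x)\le k$.
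\begin{enumerate}[(i)]
\item If $\cm_k(S)>\cm(f;x)$, then $S$ is rotation-proof for $f$ at $x$.
\item If $\cm(S)>\cm(f;x)$, then $\cm_k(S)>\cm(f;x)$.
\item For $\theta\in(0,\pi/2)$, the convex function
\[
f_\theta(y)=\|(y_2,\dots,y_k)\|\cos\theta-y_1\sin\theta,\qquad y\in\R^n,
\]
has rank $k$ and cosine measure $\cos\theta$ at $0$. The set $S$ is rotation-proof for $f_\theta$ at $0$ if and only if $\cm_k(S)>\cos\theta$.
\end{enumerate}
\end{theorem}
\begin{proof}
Write $\kappa=\cm(f;x)$. Suppose first that $k=n$. Then (ii) is trivial, and (i) holds because $RS\subseteq D^c$ would give $\cm(S)=\cm(RS)\le\kappa$.

For the rest of (i) and (ii), suppose $k<n$, and take a subspace $E$ of dimension $k$ with $\Gamma+E^\perp=\Gamma$. Then $E^\perp\subseteq\Gamma$, so $\cl D^c$ contains two opposite vectors and $\kappa\ge0$. Either hypothesis gives $\kappa<1$. Hence $\kappa=\cos\theta$ with $\theta\in(0,\pi/2]$.

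(i) Choose $u\in\Sn$ attaining the minimum that defines $\cm(D^c)$. Then $u^\top z\le\kappa\|z\|$ for all $z\in\Gamma$. Write $u=u'+u''$ with $u'\in E$ and $u''\in E^\perp$. We have $u'\ne0$, since otherwise $u\in\Gamma$ and $\kappa=1$. We claim that
\begin{equation}\label{eq:inE}
u'^\top z\le\kappa\|u'\|\,\|z\|\qquad\text{for all }z\in\Gamma\cap E.
\end{equation}
We may assume that $\|z\|=1$ and $s=u'^\top z>0$. The vector $w=sz+u''$ lies in $\Gamma$, and $u^\top w=s^2+\|u''\|^2=\|w\|^2$. Therefore $\|w\|\le\kappa$, and
\[
s^2\le\kappa^2-\|u''\|^2\le\kappa^2(1-\|u''\|^2)=\kappa^2\|u'\|^2.
\]
This proves \eqref{eq:inE}.

Let the rows of $U\in\U_k$ be a basis of $E$ beginning with $u'/\|u'\|$, and let $R$ be orthogonal. By Lemma \ref{lem:hit}, some $d\in S$ satisfies $URd\in\intt K_{k,\theta}$. By \eqref{eq:inE}, the projection of $Rd$ onto $E$ is not in $\Gamma$. Hence $Rd\notin\Gamma$, and $Rd\in D$.

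(ii) This is the last statement of Lemma \ref{lem:hit}.

(iii) The rank is given by Lemma \ref{lem:rank}. As $f_\theta$ is positively homogeneous,
\[
D=\{d\in\Sn:f_\theta(d)<0\}=\{d\in\Sn:(d_1,\dots,d_k)\in\intt K_{k,\theta}\}.
\]
The equivalence now follows from Lemma \ref{lem:hit}. Every $d\in D^c$ has $d_1\le\cos\theta$, so $\cm(f_\theta;0)\le\cos\theta$. Conversely, given $u\in\Sn$, choose the sign in $p=(\sin\theta,\pm\cos\theta,0,\dots,0)$ so that $p^\top u\le\sin\theta$. Since $f_\theta(d)\ge-p^\top d$, the hemisphere $\{d\in\Sn:p^\top d\le0\}$ lies in $D^c$. Its angular distance from $u$ is at most $\theta$. Thus $\cm(f_\theta;0)\ge\cos\theta$.
\end{proof}

\section{Counting the directions of a rotation-proof set}\label{sec:count}

Lemmas \ref{lem:rank} and \ref{lem:hit} lead to the same question: how small can $S$ be if $US$ has to meet a given cone for every $U\in\U_k$? Throughout this section, $2\le k\le n$, the cone $K\subset\R^k$ is proper, and $\mu=\gamma(K)$. The question is not affected by an orthogonal change of coordinates in $\R^k$. We treat the lower and upper bounds in turn.

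\subsection{The lower bound}

Averaging over $U$ gives $|S|\ge1/\mu$. To gain a factor of $n$, we choose only $k-1$ rows of $U$ at random and construct the remaining row by a random walk. The walk is a continuous-time form of the edge-walk of Lovett and Meka \cite{LM}. Jones and McPartlon \cite{JM} used related discrepancy methods for coverings by caps.

\begin{lemma}\label{lem:walk}
Let $a_1,\dots,a_N\in\R^q$ and $\lambda_1,\dots,\lambda_N>0$. Suppose that the polyhedron $\{\xi:a_i^\top\xi\le\lambda_i\text{ for all }i\}$ is contained in $\B$. If $g$ is a standard Gaussian vector in $\R^q$, then for every $T>0$,
\[
2\sum_{i=1}^N\Pr\bigl(\sqrt T\,a_i^\top g\ge\lambda_i\bigr)\ge q-\frac1T.
\]
\end{lemma}
\begin{proof}
Let $(B_t)$ be a standard Brownian motion in $\R^q$. Define a process by $\xi_0=0$ and $d\xi_t=\Pi_t\,dB_t$. Here $\Pi_t$ is the orthogonal projection onto $\{a_i:i\in I_t\}^\perp$, and $I_t=\{i:a_i^\top\xi_t=\lambda_i\}$. An index that enters $I_t$ never leaves it. So the process is constructed in at most $N+1$ stages, each with a constant projection, and it remains in the polyhedron. By It\^o's isometry,
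\[
1\ge\E\|\xi_T\|^2=\E\int_0^T\operatorname{tr}\Pi_t\,dt\ge T\,(q-\E|I_T|).
\]
The continuous martingale $a_i^\top\xi_t$ has quadratic variation at most $T\|a_i\|^2$ at time $T$. By the Dambis--Dubins--Schwarz theorem \cite[Chapter V]{RY}, it is a real Brownian motion $\beta$ evaluated at this quadratic variation. The reflection principle gives
\[
\Pr(i\in I_T)\le\Pr\Bigl(\max_{s\le T\|a_i\|^2}\beta_s\ge\lambda_i\Bigr)=2\Pr\bigl(\sqrt T\,a_i^\top g\ge\lambda_i\bigr).
\]
Summing over $i$ completes the proof.
\end{proof}

\begin{theorem}\label{thm:lower}
If $S\subseteq\Sn$ satisfies $US\cap K\ne\emptyset$ for every $U\in\U_k$, then $|S|\ge n/(4k^2\mu)$.
\end{theorem}
\begin{proof}
We may assume that $S=\{d_1,\dots,d_N\}$ is finite. By \eqref{eq:haar}, $N\mu\ge1$, which suffices when $n<k^2$. Suppose $n\ge k^2$, and put $m=k-1$ and $q=n-m$. Then $q\ge3n/4$ and $q\ge m(m-1)$.

We first write $K$ as an epigraph. The dual cone $K^*=\{w:w^\top z\ge0\text{ for all }z\in K\}$ is proper, and $\intt K\cap\intt K^*\ne\emptyset$. Indeed, otherwise separation gives $w\ne0$ with $w^\top z\ge0$ on $K$ and $w^\top z\le0$ on $K^*$; then $w\in K^*$ and $w^\top w\le0$, which is absurd. Choose coordinates so that the first basis vector lies in this intersection. Then
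\[
K=\{(a,b)\in\R\times\R^m:a\ge\varphi(b)\},
\]
where $\varphi$ is finite, convex and positively homogeneous, and $\varphi(b)>0$ for $b\ne0$. For $\rho>0$, let $K^\rho=\{(a,b):\rho a\ge\varphi(b)\}$. If $\rho\le1$, then $K^\rho\subseteq K$. If $\rho>1$, then $K^\rho$ is the image of $K$ under $(a,b)\mapsto(a,\rho b)$. This map multiplies volume by $\rho^m$ and does not decrease norms. In both cases,
\begin{equation}\label{eq:dilate}
\gamma(K^\rho)\le\max\{1,\rho\}^m\mu.
\end{equation}

Next, fix $W\in\U_m$ with $Wd_i\ne0$ for all $i$. We claim that
\[
\{\xi\in\ker W:d_i^\top\xi\le\varphi(Wd_i)\text{ for all }i\}\subseteq\B.
\]
Suppose that $\xi$ lies in the left-hand set and $\|\xi\|>1$. Since $\varphi(Wd_i)>0$, the vector $u=\xi/\|\xi\|$ satisfies $u^\top d_i<\varphi(Wd_i)$ for all $i$. Placing $u^\top$ above the rows of $W$ gives $U\in\U_k$ with $US\cap K=\emptyset$, a contradiction.

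We can therefore apply Lemma \ref{lem:walk} in the $q$-dimensional space $\ker W$, with $a_i$ the projection of $d_i$ and $\lambda_i=\varphi(Wd_i)$. Take $T=(1+1/m)/q$, so that $q-1/T=q/k$. For a standard Gaussian vector $g$ in $\ker W$, we get
\begin{equation}\label{eq:fixedW}
\frac qk\le2\sum_{i=1}^N\Pr\bigl(\sqrt T\,g^\top d_i\ge\varphi(Wd_i)\bigr).
\end{equation}

Now let $W$ be uniformly distributed in $\U_m$. Almost surely, $Wd_i\ne0$ for all $i$. The matrix $U$ obtained by placing $g^\top/\|g\|$ above $W$ is uniformly distributed in $\U_k$, and it is independent of $\rho=\sqrt T\,\|g\|$. The $i$th event in \eqref{eq:fixedW} is $\{Ud_i\in K^\rho\}$. Averaging \eqref{eq:fixedW} over $W$ and using \eqref{eq:haar} and \eqref{eq:dilate} gives
\[
q/k\le2N\mu\ \E\max\{1,\rho\}^m.
\]
Since $\|g\|^2$ is chi-squared with $q$ degrees of freedom,
\[
\E\rho^{2m}=\Bigl(1+\frac1m\Bigr)^m\prod_{j=0}^{m-1}\Bigl(1+\frac{2j}q\Bigr)\le e\cdot e^{m(m-1)/q}\le e^2.
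\]
By the Cauchy--Schwarz inequality, $\E\max\{1,\rho\}^m\le\sqrt{1+e^2}<3$. We conclude that
\[
N\ge\frac q{6k\mu}\ge\frac n{8k\mu}\ge\frac n{4k^2\mu}.\qedhere
\]
\end{proof}

\subsection{The upper bound}

To avoid the factor $\ln(1/\mu)$ that comes with independent random directions, we work at two scales. We map a small $k$-dimensional cube into $\R^n$ by several random affine maps, and place the same finite set $Y$ in each copy. We first set up the notation.

A standard Gaussian vector in $\R^k$ lies in $\sqrt{2k}\,\B$ with probability at least $1/2$, independently of its direction. So there is a compact convex set
\[
Q\subseteq\intt K\cap\sqrt{2k}\,\B\qquad\text{with}\qquad\gamma(Q)\ge\mu/3.
\]
By John's theorem \cite{John}, after an orthogonal change of coordinates,
\[
z_0+\Lambda\B\subseteq Q\subseteq z_0+k\Lambda\B,\qquad\Lambda=\diag(\tau_1,\dots,\tau_k),\quad0<\tau_1\le\dots\le\tau_k\le\sqrt{2k}\le k.
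\]
Set
\[
L=8k^3,\qquad\delta=\frac1{8k},\qquad r=L^{-2},\qquad P=[-r,r]^k.
\]
The convex body $\Omega=\Lambda^{-1}(Q-z_0)\times[-1,1]^k\subset\R^{2k}$ satisfies $\B\subseteq\Omega\subseteq2k\B$. Hence the sets $\Omega_j=(1-j\delta)\Omega$, $0\le j\le4$, satisfy
\begin{equation}\label{eq:nest}
\Omega_{j+1}+\delta\B\subseteq\Omega_j\qquad(0\le j\le3).
\end{equation}
For a matrix $Z=[\,b\ \ A\,]$ with $b\in\R^k$ and $A\in\R^{k\times k}$, define
\[
\psi_Z(y)=\bigl(\Lambda^{-1}(b+Ay-z_0),\ y/r\bigr),\qquad V_j(Z)=\frac{\vol\psi_Z^{-1}(\Omega_j)}{\vol P}.
\]
Observe that $\psi_Z(y)\in\Omega$ if and only if $y\in P$ and $b+Ay\in Q$. Finally, call $A$ \emph{$s$-regular} if $\|A\|\le s$ and each leading principal submatrix $A_j$, $1\le j\le k$, is invertible with $\|A_j^{-1}\|\le s$.

The construction is stated next, and the three lemmas that justify its steps follow it.

\begin{construction}[A set $S$ such that $US$ meets $\intt K$ for all $U\in\U_k$]\leavevmode
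\begin{enumerate}
\item \textbf{Level.} Choose a number $v>0$ and a set of matrices $\A$ by Lemma \ref{lem:level}.
\item \textbf{Fine scale.} Choose $Y\subset P$ by Lemma \ref{lem:local}, with $v/2$ in place of $v$.
\item \textbf{Coarse scale.} Choose $H_1,\dots,H_M\in\R^{n\times(k+1)}$ by Lemma \ref{lem:sample}, applied to $\A$ with $\eta=L^{-5}$.
\item \textbf{Output.} Normalize the nonzero vectors among $H_j\binom1y$, for $1\le j\le M$ and $y\in Y$. Return the resulting set $S$.
\end{enumerate}
\end{construction}

\begin{lemma}\label{lem:level}
There is $v>0$ such that the set
\[
\A=\bigl\{Z=[\,b\ \ A\,]:A\text{ is $(L/2)$-regular and }V_4(Z)\ge v\bigr\}
\]
has Gaussian measure $p$ satisfying $pv\ge c\mu/(k\ln k)$ and $\ln(1/p)\le Ck\ln k$.
\end{lemma}
\begin{proof}
Let $Z$ have independent standard Gaussian entries, and put $s=L/2$. By Markov's inequality for $\|A\|_F^2$, we have $\Pr(\|A\|>s)\le k^2/s^2$. The norm of a row of $A_j^{-1}$ is the reciprocal of the distance from a column of $A_j$ to the span of the other columns. This distance is distributed as the absolute value of a standard Gaussian variable. If $\|A_j^{-1}\|>s$, then one of these $j$ distances is less than $\sqrt j/s$. Thus $\Pr(\|A_j^{-1}\|>s)\le j^{3/2}/s$. Since $k^2/s^2+k^{5/2}/s\le1/2$, the matrix $A$ is $s$-regular with probability at least $1/2$.

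Let $V=V_4(Z)$ if $A$ is $s$-regular, and $V=0$ otherwise. Fix an $s$-regular $A$ and $y\in(1-4\delta)P$. Then $\psi_Z(y)\in\Omega_4$ if and only if $b\in\Phi(Q)$, where
\[
\Phi(z)=z+4\delta(z_0-z)-Ay.
\]
The Jacobian of $\Phi$ is $(1-4\delta)^k\ge1/2$. For $z\in Q$, we have $\|\Phi(z)-z\|\le\sqrt{2/k}+\sqrt k/L\le2/\sqrt k$, and so $\|\Phi(z)\|^2\le\|z\|^2+8$. Hence $\gamma(\Phi(Q))\ge e^{-4}\mu/6$. The set $(1-4\delta)P$ has at least half the volume of $P$, so Fubini's theorem gives
\[
\E V\ge2c_0\mu,\qquad c_0=e^{-4}/48.
\]

On the other hand, the Gaussian density is at least $(2\pi)^{-k/2}e^{-k}\ge7^{-k}$ on $Q$, so $\vol Q\le7^k\mu$. For $s$-regular $A$, we have $|\det A|\ge L^{-k}$, and therefore
\[
V\le\frac{\vol Q}{|\det A|\,(2r)^k}\le L^{4k}\mu.
\]
It follows that $\int_{c_0\mu}^{L^{4k}\mu}\Pr(V\ge v)\,dv\ge c_0\mu$. So some $v\in[c_0\mu,L^{4k}\mu]$ satisfies
\[
v\Pr(V\ge v)\ge\frac{c_0\mu}{\ln(L^{4k}/c_0)}.
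\]
As $p=\Pr(V\ge v)$ and $v\le L^{4k}\mu$, both estimates follow.
\end{proof}

The next lemma is the key step, since its bound does not depend on how thin $Q$ is. Random periodic point sets go back to Rogers \cite{Rog}. Sets meeting \emph{all} convex bodies of a given volume are the subject of Danzer's problem, where the constructions of \cite{BaW,SW} lose logarithmic factors. Here only distortions of one body occur. We show that, on a suitable periodic lattice, they are controlled by at most $e^{Ck^3}$ patterns.

\begin{lemma}\label{lem:local}
For every $v>0$, there is a set $Y\subset P$ with $|Y|\le Ck^3/v$ and the following property. If $Z=[\,b\ \ A\,]$, where $A$ is $L$-regular and $V_3(Z)\ge v$, then $b+Ay\in Q$ for some $y\in Y$.
\end{lemma}
\begin{proof}
We select $Y$ from the lattice $\varepsilon\Lambda\Z^k$. Put
\[
\varepsilon=L^{-7},\qquad\nu=\frac{v\vol P}{\varepsilon^k\det\Lambda},\qquad\mathcal T=\{t\in\Z^k:\|t\|\le L^{10}\},\qquad J=2L^{10}+1.
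\]
In Steps 1--3, we fix $Z$ as in the statement. We write $\psi(w)=\psi_Z(\varepsilon\Lambda w)$, and let $\Psi$ be the linear part of the affine map $\psi$. By hypothesis, $\vol\psi^{-1}(\Omega_3)\ge\nu$.

\smallskip\noindent\emph{Step 1: a triangular factorization.}
Let $X$ be the upper triangular matrix with unit diagonal whose $j$th column begins with the $j-1$ entries $-A_{j-1}^{-1}(A_{1j},\dots,A_{j-1,j})^\top$. Then $T=AX$ is lower triangular, and
\[
\|X\|_F\le\sqrt{k(1+L^4)}\le L^3,\qquad\|T\|_F\le L^4.
\]
The leading $j\times j$ block of $T^{-1}$ is $X_j^{-1}A_j^{-1}$, where $X_j$ is the leading block of $X$. Its last row equals the last row of $A_j^{-1}$. Thus every row of $T^{-1}$ has norm at most $L$, and $\|T^{-1}\|_F\le L^2$.

Let $\widetilde T=\Lambda^{-1}T\Lambda$ and $\widetilde X=\Lambda^{-1}X\Lambda$. This conjugation multiplies the $(i,j)$ entry by $\tau_j/\tau_i$, which is at most $1$ for $j\le i$. Hence $\|\widetilde T\|\le L^4$ and $\|\widetilde T^{-1}\|\le L^2$. The matrix $\widetilde X$ may have large entries, but it is upper triangular with unit diagonal. We have
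\begin{equation}\label{eq:cell}
\Psi\widetilde X=\varepsilon\begin{bmatrix}\widetilde T\\ r^{-1}X\Lambda\end{bmatrix},\qquad\|\Psi\widetilde X\|\le\varepsilon(L^4+kL^5)\le\frac1L.
\end{equation}

\smallskip\noindent\emph{Step 2: many lattice points are available.}
The cells $w+\widetilde X[0,1)^k$, $w\in\Z^k$, have volume $1$. They partition $\R^k$, as back substitution shows. By \eqref{eq:cell}, the map $\psi$ varies by at most $\sqrt k/L\le\delta$ on a cell. So if the cell of $w$ meets $\psi^{-1}(\Omega_3)$, then $\psi(w)\in\Omega_2$ by \eqref{eq:nest}. Therefore the set
\[
\mathcal W=\{w\in\Z^k:\psi(w)\in\Omega_2\}
\]
has at least $\nu>0$ elements. Fix $w_0\in\mathcal W$.

\smallskip\noindent\emph{Step 3: the pattern of $Z$.}
By subtracting integer multiples of lower rows from higher rows, we can write $\widetilde X=GN$. Here $G$ and $N$ are upper triangular with unit diagonal, $G$ has integer entries, and the off-diagonal entries of $N$ lie in $[0,1)$. Then $G^{-1}$ has integer entries and $\|N\|\le k$. By back substitution, the entries of $N^{-1}$ have absolute value at most $2^k$, so $\|N^{-1}\|\le k2^k$. Consider the affine map
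\[
\chi(t)=\psi(w_0+Gt)=\psi(w_0)+\Psi\widetilde XN^{-1}t.
\]
Every point of $\mathcal W$ has the form $w_0+Gt$ with $t\in\Z^k$ and $\|\chi(t)-\chi(0)\|\le4k$. The first $k$ coordinates give $\|\varepsilon\widetilde TN^{-1}t\|\le4k$. Hence $\|t\|\le4k^2L^9\le L^{10}$, that is, $t\in\mathcal T$.

By \eqref{eq:cell} and $\|\psi(w_0)\|\le2k$, the $2k(k+1)$ coefficients of $\chi$ have absolute value at most $2^k$. Round them towards zero to multiples of $L^{-12}$, and call the resulting affine map $\widehat\chi$. Then
\begin{equation}\label{eq:round}
\|\chi(t)-\widehat\chi(t)\|\le2kL^{-12}\cdot2L^{10}\le\delta\qquad\text{for all }t\in\mathcal T.
\end{equation}
Define the \emph{pattern} of $Z$ as
\[
\mathcal R=\{w_0+Gt\bmod J:\ t\in\mathcal T,\ \widehat\chi(t)\in\Omega_1\}\subseteq(\Z/J\Z)^k.
\]
The points of $\mathcal T$ are distinct modulo $J$, and $G$ is invertible modulo $J$. So the points of $\mathcal W$ have distinct residues. By \eqref{eq:nest} and \eqref{eq:round}, the following hold.
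\begin{enumerate}[(a)]
\item $\mathcal R$ contains the residues of the points of $\mathcal W$, so $|\mathcal R|\ge\nu$.
\item Every element of $\mathcal R$ is the residue of some $w\in\Z^k$ with $\psi(w)\in\Omega$.
\end{enumerate}

\smallskip\noindent\emph{Step 4: meeting all patterns.}
A pattern is determined by $w_0\bmod J$, $G\bmod J$ and $\widehat\chi$. As $Z$ varies, the number of patterns is therefore at most
\[
J^{k+k^2}\bigl(2^{k+1}L^{12}+1\bigr)^{2k(k+1)}\le e^{C_0k^3},
\]
for an absolute constant $C_0$. Form a random set $\Xi\subseteq(\Z/J\Z)^k$ by including each residue independently with probability $\omega=\min\{1,(C_0k^3+2)/\nu\}$. Let
\[
Y=\{\varepsilon\Lambda w:w\in\Z^k,\ w\bmod J\in\Xi\}\cap P.
\]
By (a) and a union bound, $\Xi$ meets every pattern with probability at least $1-e^{-2}$. On this event, $Y$ has the required property by (b). Since $\varepsilon\tau_i\le2r/k$,
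\[
\E|Y|\le\omega\prod_{i=1}^k\Bigl(\frac{2r}{\varepsilon\tau_i}+1\Bigr)\le\omega\Bigl(1+\frac1k\Bigr)^k\frac\nu v\le\frac{e(C_0k^3+2)}v.
\]
With probability at least $1/2$, the size of $Y$ is at most twice this bound. So both events occur for some $\Xi$.
\end{proof}

The last lemma is a standard net argument. It supplies the factor $n$.

\begin{lemma}\label{lem:sample}
Let $\A\subseteq\R^{k\times(k+1)}$ have Gaussian measure $p>0$, and let $\eta\in(0,1]$. Put
\[
\alpha=\frac{\eta\sqrt p}{12k},\qquad M=\Bigl\lceil\frac{16nk}p\ln\frac3\alpha\Bigr\rceil.
\]
There are $H_1,\dots,H_M\in\R^{n\times(k+1)}$ such that, for every $U\in\U_k$, we have $\|UH_j-Z\|_F\le\eta$ for some $j$ and some $Z\in\A$.
\end{lemma}
\begin{proof}
Let $H=[\,H_1\ \cdots\ H_M\,]$ have independent standard Gaussian entries. An $a\times b$ standard Gaussian matrix has expected operator norm at most $\sqrt a+\sqrt b$ \cite[Section 7.3]{Ver}. Since $M\ge n$, Markov's inequality gives $\|H\|^2\le16M(k+1)\le32kM$ with probability at least $1/2$.

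By a volume comparison, $\U_k$ contains an $\alpha$-net $\mathcal N$ for the operator norm with $|\mathcal N|\le(3/\alpha)^{nk}$. For each $U_0\in\mathcal N$, the matrices $U_0H_j$ are independent and standard Gaussian. By Chernoff's bound, the probability that fewer than $pM/2$ of them lie in $\A$ is at most $e^{-pM/8}\le(3/\alpha)^{-2nk}$. So we can fix $H$ such that $\|H\|^2\le32kM$ and, for each $U_0\in\mathcal N$, at least $pM/2$ indices satisfy $U_0H_j\in\A$.

Given $U\in\U_k$, take $U_0\in\mathcal N$ with $\|U-U_0\|\le\alpha$. Then
\[
\sum_{j=1}^M\|(U-U_0)H_j\|_F^2\le k\alpha^2\|H\|^2\le\frac{\eta^2pM}4.
\]
At most $pM/4$ terms exceed $\eta^2$. Hence some $j$ has both $U_0H_j\in\A$ and $\|UH_j-U_0H_j\|_F\le\eta$.
\end{proof}

We can now verify the construction.

\begin{theorem}\label{thm:upper}
The construction returns a set $S\subset\Sn$ such that $US\cap\intt K\ne\emptyset$ for every $U\in\U_k$, and
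\[
|S|\le Ck^6(\ln k)^2\,\frac n\mu\le Ck^7\,\frac n\mu.
\]
\end{theorem}
\begin{proof}
By Lemma \ref{lem:level}, $\ln(3/\alpha)\le Ck\ln k$, so $M\le Cnk^2(\ln k)/p$. Hence
\[
|S|\le M|Y|\le\frac{Cnk^5\ln k}{pv}\le\frac{Cnk^6(\ln k)^2}\mu.
\]

Let $U\in\U_k$. By Lemma \ref{lem:sample}, there are $j$ and $Z=[\,b\ \ A\,]\in\A$ such that $Z'=UH_j=[\,b'\ \ A'\,]$ satisfies $\|Z'-Z\|_F\le\eta=L^{-5}$. The leading principal submatrices of $A'$ have smallest singular value at least $2/L-\eta\ge1/L$, and $\|A'\|\le L$. So $A'$ is $L$-regular.

Consider the affine bijection $y\mapsto y'$ defined by $b'+A'y'=b+Ay$. For $y\in P$,
\[
\|y'-y\|=\Bigl\|(A')^{-1}(Z-Z')\binom1y\Bigr\|\le2L\eta\le\delta r,
\]
and thus $\|\psi_{Z'}(y')-\psi_Z(y)\|\le\delta$. By \eqref{eq:nest}, the bijection maps $\psi_Z^{-1}(\Omega_4)$ into $\psi_{Z'}^{-1}(\Omega_3)$. Its Jacobian is $|\det(A^{-1}A')|^{-1}\ge(1+L\eta)^{-k}\ge1/2$. It follows that $V_3(Z')\ge v/2$. By Lemma \ref{lem:local}, some $y\in Y$ satisfies
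\[
UH_j\binom1y=b'+A'y\in Q\subseteq\intt K.
\]
As $0\notin\intt K$, the vector $H_j\binom1y$ is nonzero. Its normalization $d$ belongs to $S$, and $Ud\in\intt K$.
\end{proof}

\subsection{The size of a rotation-proof set}

Together, the two bounds yield the main result.

\begin{theorem}[Number of directions that guarantees descent]\label{thm:main}
There is an absolute constant $C$ such that the following hold for all $2\le k\le n$.
\begin{enumerate}[(i)]
\item For every $\theta\in(0,\pi/2)$, there is a set $S\subset\Sn$ with
\[
|S|\le Ck^7\,\frac n{\sigma_k(\theta)}
\]
that is rotation-proof for every function $f$ at every point $x$ with $\rank(f;x)\le k$ and $\cm(f;x)\le\cos\theta$. A non-empty set has this property if and only if $\cm_k(S)>\cos\theta$, and every such set satisfies $|S|\ge n/(4k^2\sigma_k(\theta))$.
\item Let $f$ be tangentially convex at $x$, with $0\notin\partial f(x)$ and $\dim\spann\partial f(x)=k$. Then
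\[
\frac1{4k^2}\,\frac n{\mu(f;x)}\ \le\ N(f;x)\ \le\ Ck^7\,\frac n{\mu(f;x)}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(i) The equivalence follows from parts (i) and (iii) of Theorem \ref{thm:criterion}. By Lemma \ref{lem:hit}, the two bounds are Theorems \ref{thm:lower} and \ref{thm:upper} for the proper cone $K_{k,\theta}$.

(ii) Take $U_f$ and $K$ from Lemma \ref{lem:rank}. As $R$ ranges over the orthogonal matrices, $U_fR$ ranges over all of $\U_k$. By \eqref{eq:sandwich}, the set given by Theorem \ref{thm:upper} is rotation-proof, and every rotation-proof set satisfies the hypothesis of Theorem \ref{thm:lower}.
\end{proof}

By \eqref{eq:cap}, the optimal size in (i) is of order $n\,\theta^{1-k}$, with constants that depend only on $k$. This should be compared with Proposition \ref{prop:cost}. Part (ii) also has a simple reading. Random polling needs $1/\mu(f;x)$ directions on average, and a guarantee for all orientations costs a further factor of $n$, up to powers of $k$.

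The rank and the cosine measure do not have to be known in advance.

\begin{corollary}
There is a sequence $d_1,d_2,\dots$ in $\Sn$ with the following property. If $2\le k\le n$, $\theta\in(0,\pi/2)$, $\rank(f;x)\le k$ and $\cm(f;x)\le\cos\theta$, then $d_i$ is a descent direction of $f$ at $x$ for some $i\le Ck^9n/\sigma_k(\theta)$.
\end{corollary}
\begin{proof}
For $2\le l\le n$ and $j\ge2$, let $S_{l,j}$ be the set from Theorem \ref{thm:main}(i) for rank $l$ and the angle at which $\sigma_l$ equals $2^{-j}$. Then $|S_{l,j}|\le Cnl^72^j$. List these sets in increasing order of the weight $l^92^j$. The sets of weight at most $w$ contain at most $\sum_{l\ge2}2Cnw/l^2\le2Cnw$ vectors in total. Let $j$ be the least integer with $2^{-j}\le\sigma_k(\theta)$. Then $j\ge2$, the set $S_{k,j}$ contains a descent direction, and its weight is at most $2k^9/\sigma_k(\theta)$.
\end{proof}

\section{Counting the directions for the finite-max function}\label{sec:max}

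We now apply the results to $F=\max\{f_1,\dots,f_\ell\}$, where each $f_i:\R^n\to\R$ is continuously differentiable. Let $I(x)=\{i:f_i(x)=F(x)\}$. The function $F$ is tangentially convex everywhere, with
\[
\partial F(x)=\conv\{\nabla f_i(x):i\in I(x)\}.
\]

\begin{corollary}
Let $2\le k\le n$ and $\theta\in(0,\pi/2)$. There is a set of at most $Ck^7(\pi/\theta)^{k-1}n$ directions that is rotation-proof for every finite-max function $F$ at every point $x$ with $0\notin\partial F(x)$, $|I(x)|\le k$ and $\cm(F;x)\le\cos\theta$.
\end{corollary}
\begin{proof}
Lemma \ref{lem:rank} gives $\rank(F;x)\le|I(x)|$. Apply Theorem \ref{thm:main}(i) and \eqref{eq:cap}.
\end{proof}

The next example shows that there is a gain even at full rank.

\begin{example}
Let $F(x)=\max\{x_1,\dots,x_k\}$ on $\R^n$, with $2\le k\le n$. At the origin, the rank is $k$ and $\mu(F;0)=2^{-k}$. Hence
\[
\frac{2^kn}{4k^2}\le N(F;0)\le Ck^72^kn.
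\]
The largest open cap contained in $D$ has radius $\theta$, where $\sin\theta=\max_{u\in\Sn}\min_{i\le k}(-u_i)=1/\sqrt k$. So $\cm(F;0)=\sqrt{1-1/k}$, and by Proposition \ref{prop:cost} the hypothesis of Theorem \ref{thm:HJP} requires at least $2k^{(n-1)/2}$ directions. The case $k=2$ proves the claims in Example \ref{ex:two}. For $k=n$, the count falls from at least $2n^{(n-1)/2}$ to at most $Cn^82^n$.
\end{example}

The descent directions of a maximum of two linear functions at the origin form a \emph{slice}, that is, an intersection of two open hemispheres. This links our bounds to the problem of Rote and Tichy \cite{RT}.

\begin{corollary}[Minimal dispersion for slices]
Let $n\ge2$ and $\varepsilon\in(0,1/2)$. The least number of points of $\Sn$ meeting every slice of normalized measure at least $\varepsilon$ lies between $n/(16\varepsilon)$ and $Cn/\varepsilon$.
\end{corollary}
\begin{proof}
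The slices of measure $\varepsilon$ are the sets $\{d\in\Sn:Ud\in\intt K_{2,\pi\varepsilon}\}$ with $U\in\U_2$, and every larger slice contains one of them. Apply Theorems \ref{thm:lower} and \ref{thm:upper} with $k=2$ and $\mu=\varepsilon$.
\end{proof}

The lower bound also holds for the larger family of intersections of two caps studied in \cite{LSS,PR}. We do not claim the upper bound for that family.

Our last example is the $\ell_1$ norm, which can have many active pieces and still have small rank.

\begin{example}
Let $F(x)=\|x\|_1$ with $n\ge4$, and suppose that $x$ has exactly $m$ zero entries, where $1\le m\le\sqrt n$. There are $2^m$ active pieces, but Lemma \ref{lem:rank} gives $\rank(F;x)=m+1$. With independent standard Gaussian variables $g_0,\dots,g_m$, we have
\[
\mu(F;x)=\Pr\Bigl(\sqrt{n-m}\,g_0>\sum_{i=1}^m|g_i|\Bigr)\ge\tfrac12\Pr(g_0>3).
\]
Indeed, the sum is at most $2m$ with probability at least $1/2$, and $2m\le3\sqrt{n-m}$. Theorem \ref{thm:main}(ii) gives $N(F;x)\le Cm^7n$. In contrast, $\cm(F;x)=\sqrt{m/n}$ by \cite[Section 5]{HJP}. So a set satisfying the hypothesis of Theorem \ref{thm:HJP} has at least $2(1-m/n)^{(1-n)/2}\ge e^{m/2}$ vectors. For $m=\lfloor\sqrt n\rfloor$, the first bound is polynomial in $n$ and the second is not.
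\end{example}

\section{Conclusion}\label{sec:conclusion}

Several questions remain open. For each fixed rank, Theorem \ref{thm:main} determines the number of directions up to a constant factor, but it leaves a gap between $k^{-2}$ and $k^7$. We have not tried to optimize either power.

The sets of Theorem \ref{thm:upper} are obtained by the probabilistic method, and the constants are large. An explicit set of comparable size would be needed for practical use. It would also be worthwhile to combine the cosine measure of order $k$ with a sufficient decrease test, in order to obtain complexity bounds for direct search on structured nonsmooth problems.

Finally, part (i) of Theorem \ref{thm:main} covers arbitrary functions, whereas part (ii) uses the convexity of the cone of descent directions. We do not know the order of $N(f;x)$ for an individual function whose descent directions form a general union of cones.

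\end{document}
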